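# How many instruments are necessary? An order condition for nonparametric IV regression with a log-Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nonparametric IV regression with $p$ endogenous regressors and $q$ instruments supported on cubes. Their joint log-density is drawn from a stationary Gaussian field with a power-law spectrum, of smoothness $t_Z$ in the regressors and $t_W$ in the instruments. Put $\kappa=qt_Z/t_W$, so that $\kappa=q$ for a Matérn field. For almost every such design, the structural function is identified in the Sobolev space of order $s\ge0$ if and only if $\kappa+2s\ge p$. In particular, completeness holds if and only if $\kappa\ge p$. Except possibly at equality, bounded monotone functions obey the same rule with $s=1$, and Lipschitz convex functions with $s=2$. When $\kappa+2s<p$, any prespecified nonzero continuous linear functional on the Sobolev space is almost surely unidentified. Spectral regularization in that space is then almost surely inconsistent for any prespecified nonzero structural function. A different estimator, which uses the law of the field, is consistent for each prespecified square-integrable function and almost every design, even with one instrument.

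**Keywords:** completeness, order condition, nonparametric IV regression, best approximation, shape restrictions, Gaussian random fields.

**JEL Classifications:** C14, C26

## 1 Introduction

Many structural models reduce to a linear equation

$$K\varphi=r,$$

in which the data determine the operator $K$ and the function $r$. The leading example is the nonparametric IV regression. There, $\varphi$ is identified among square-integrable functions exactly when $K$ is injective, a property known as completeness.

Babii and Florens (2024) ask whether completeness is necessary. They show that without it, spectral regularization converges to the *best approximation* $\varphi_1$, the projection of $\varphi$ on the orthogonal complement of the null space $\mathcal N(K)$. They also observe that regularity of $\varphi$ can replace completeness, and that $\varphi_1$ may equal $\varphi$ or be close to it. Their notion of regularity is membership in the range of $K^*$, which depends on the unknown operator. This leaves open whether ordinary restrictions, such as differentiability or concavity, can replace completeness, and whether $\varphi_1=\varphi$ should be expected when completeness fails.

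In the linear IV model, such questions are settled by counting. Almost every first stage identifies the model if $q\ge p$, and none does if $q<p$. We obtain the nonparametric version of this rule when the joint log-density is drawn from a finitely smooth stationary Gaussian field, a standard way of drawing a density at random. For almost every design, a structural function with $s$ square-integrable derivatives is identified if and only if

$$\kappa+2s\ \ge\ p. \tag{1}$$

Here $\kappa$ is the number of instruments times the ratio of the smoothness of the field in the regressors to its smoothness in the instruments. When that ratio is one, each derivative of $\varphi$ replaces exactly two instruments.

The same inequality decides whether the best approximation is the structural function. If (1) fails, then for any given $\varphi\ne0$ the two differ almost surely. Yet a given $\varphi$ can still be estimated consistently for almost every design, by a method other than spectral regularization.

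**Contribution and related literature.** The first related literature concerns completeness. Sufficient conditions appear in Newey and Powell (2003), D'Haultfoeuille (2011), and Hu and Shiu (2018). Completeness is not testable (Canay, Santos, and Shaikh, 2013), so it is often defended as generic; see Andrews (2017) and Chen, Chernozhukov, Lee, and Newey (2014). Lemma 3 of the latter paper is the closest econometric antecedent. It fixes a complete system of singular functions and draws the singular values, which yields injectivity whatever the dimensions of the continuous variables. We draw the density itself. The singular functions are then random, and completeness can fail with probability one. To our knowledge, no necessary and sufficient trade-off between instruments and smoothness appears in this literature. Other routes to identification with few instruments strengthen the exclusion restriction to independence; see Dunker et al. (2014) and Loh (2019).

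The second literature dispenses with completeness. Florens, Johannes, and Van Bellegem (2011), Babii and Florens (2024), and Meunier et al. (2024) estimate minimum-norm solutions. Severini and Tripathi (2006), Santos (2011), and Escanciano and Li (2021) study functionals that remain identified. For our designs, we determine when the minimum-norm solution is the structural function and when a given functional is identified.

Third, the closest mathematical result is due to Hinrichs et al. (2021). They show that i.i.d. standard Gaussian measurements recover an ellipsoid if and only if its semi-axes are square summable, which for Sobolev balls means $s>p/2$. Our threshold has the same geometric origin. However, the rows of our operator are dependent, non-Gaussian, and of growing bandwidth, and we must solve infinitely many equations exactly. We handle the dependence by Gaussian integration by parts (Nualart, 2006). To obtain Hölder null functions, we borrow the truncation scheme of Lyubarskii and Vershynin (2010).

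Section 2 states the order condition. Section 3 gives its consequences for estimation, and Section 4 those for linear functionals. Section 5 concludes. The proofs are in the Appendix.

## 2 Identification

Let

$$Y=\varphi(Z)+U,\qquad \mathbb E[U|W]=0,$$

where $(Z,W)$ has a density $f$ on $D=D_Z\times D_W$. The sets $D_Z\subset(0,1)^p$ and $D_W\subset(0,1)^q$ are closed cubes, and $p,q\ge1$. The model implies $K\varphi=r$, where

$$(K\phi)(w)=\int_{D_Z}\phi(z)f(z,w)\,dz,\qquad r(w)=\mathbb E[Y|W=w]f_W(w).$$

We call $f$ the design. A class of functions is *identified* if $K$ is one-to-one on it. We write $\|\cdot\|$ for the $L_2$ norm, and $H^s$ and $C^s$ for the Sobolev and Hölder spaces on $D_Z$.

Fix $t_Z,t_W>0$ and put

$$\theta=t_Z/t_W,\qquad \kappa=\theta q,\qquad \tau=t_Z+(p+\kappa)/2 .$$

For $k=(j,l)\in\mathbf Z^p\times\mathbf Z^q$, let $e_k(x)=\exp(2\pi\mathrm i\,k\cdot x)$ and $[k]=\max\{1,|j|,|l|^{1/\theta}\}$, where $|\cdot|$ is the maximum norm.

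**Assumption 2.1.** *The design is $f=e^G/\int_De^G$, where*

$$G=\sum_k\sigma_k\xi_ke_k,\qquad \sigma_k=\sigma_{-k}\asymp[k]^{-\tau}.$$

*Here $\xi_0$ is standard normal, the other $\xi_k$ are standard complex normal, and all are independent apart from $\xi_{-k}=\bar\xi_k$.*

This is a logistic Gaussian process prior (Lenk, 1988). Its draws are Hölder of every order below $t_Z$ in $z$ and below $t_W$ in $w$. We write $\mathbf E$ for expectation over $G$. "Almost surely" refers to the draw of $G$, and "fixed" means not depending on $G$.

**Example 2.1** (Matérn designs). A Matérn field of smoothness $t$ on a cube satisfies Assumption 2.1 after a change of units, with $t_Z=t_W=t$ and $\kappa=q$. To see this, multiply its covariance by a wide smooth cutoff. The removed part is small in the Schwartz topology, so the spectral density changes by at most a factor of two. Periodizing then leaves the covariance on the cube unchanged. This construction is due to Bachmayr, Cohen, and Migliorati (2018).

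**Example 2.2** (Perturbed designs). Almost sure statements extend to any law that is absolutely continuous with respect to that of $G$. By the Cameron–Martin theorem, they cover $f\propto f_0e^{\epsilon G}$ for every smooth positive density $f_0$ on $D$ and every $\epsilon>0$. For instance, $f_0$ may be a truncated normal density.

Our main result is the following.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds. Then almost surely:*

1. *For every $s\ge0$, the space $H^s$ is identified if and only if $\kappa+2s\ge p$.*
2. *If $0<s<(p-\kappa)/2$, then every ball in $D_Z$ supports an infinite-dimensional subspace of $\mathcal N(K)\cap C^s$.*

*In particular, $L_2$-completeness and bounded completeness both hold if $\kappa\ge p$, and both fail if $\kappa<p$.*

For Matérn designs, completeness is thus equivalent to the classical condition $q\ge p$. One instrument identifies $H^1$ with up to three regressors and $H^2$ with up to five, and neither number can be increased. The factor $t_Z/t_W$ matters even when $p=q=1$: completeness fails almost surely if the field is smoother in the instrument than in the regressor.

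The following count is the heuristic behind the proof. At frequency $m$, the design supplies about $m^\kappa$ equations, each loading evenly on about $m^p$ basis functions of $z$. Cancelling the contribution of a given function to these equations takes a correction of squared norm about $m^{\kappa-p}$. Its squared $H^s$ norm is about $m^{\kappa+2s-p}$, which is summable over $m=2,4,8,\dots$ exactly when (1) fails.

The next result covers other restrictions. Monotone means nondecreasing in each coordinate.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds. Each of the following is true almost surely.*

1. *Let $\mathcal E$ be a fixed separable Hilbert space embedded in $L_2(D_Z)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the approximation numbers of the embedding (its singular values, if it is compact). If $\sum_{i\le N}\lambda_i^2=O(N^{\kappa/p})$, then $\mathcal E$ is identified.*
2. *Bounded monotone functions are identified if $\kappa+2>p$ and are not identified if $\kappa+2<p$.*
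3. *Lipschitz convex functions are identified if $\kappa+4>p$ and are not identified if $\kappa+4<p$.*

A reproducing kernel Hilbert space with a continuous kernel has $\sum_i\lambda_i^2<\infty$. Each such space is therefore almost surely identified by one instrument, for any $p$. Part 3 applies equally to concave functions. With a Matérn design, one instrument identifies a Lipschitz concave production function of four endogenous inputs, but not of six.

## 3 Estimation

Given the design, we observe an i.i.d. sample $(Y_i,Z_i,W_i)_{i=1}^n$ with $\mathbb EY^2<\infty$. The symbols $o_P$ and $O_P$ refer to this sample.

### 3.1 Spectral Regularization

Fix $s\ge0$ and regard $K$ as an operator from $H^s$ to $L_2(D_W)$. The best approximation $\varphi_1$ is the projection of $\varphi$, in $H^s$, on the orthogonal complement of $\mathcal N(K)\cap H^s$. Given estimators $\hat K$ and $\hat r$, let

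$$\hat\varphi=g_{\alpha_n}(\hat K^*\hat K)\hat K^*\hat r .$$

The choice $g_\alpha(\lambda)=1/(\alpha+\lambda)$ gives Tikhonov regularization with an $H^s$ penalty.

**Assumption 3.1.** *(i) For some constant $C$, on the spectrum of $\hat K^*\hat K$,*

$$|1-\lambda g_\alpha(\lambda)|\le C,\qquad \lambda^{1/2}|1-\lambda g_\alpha(\lambda)|\le C\alpha^{1/2},\qquad \lambda^{1/2}|g_\alpha(\lambda)|\le C\alpha^{-1/2}.$$

*(ii) $\alpha_n\to0$, and $\|\hat r-r\|^2+\|\hat K-K\|^2=o_P(\alpha_n)$ for almost every design.*

Part (i) covers the usual spectral methods. Since $f$ is Hölder, histogram estimators satisfy part (ii) when $\alpha_n$ is a small negative power of $n$.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold, and fix a nonzero $\varphi\in H^s$. Then almost surely $\|\hat\varphi-\varphi_1\|_{H^s}=o_P(1)$, and:*

1. *If $\kappa+2s\ge p$, then $\varphi_1=\varphi$. If the inequality is strict and $s>0$, then $\|\hat\varphi-\varphi\|=O_P(\alpha_n^c)$ for some $c>0$.*
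2. *If $\kappa+2s<p$, then $\varphi_1\ne\varphi$. If in addition $\varphi\in H^{(p-\kappa)/2}$, then $\varphi_1\notin H^{(p-\kappa)/2}$.*

Consistency therefore depends on the order of the penalty. Take a Matérn design with $p=2$ and $q=1$, and a smooth $\varphi\neq0$. An $H^1$ penalty recovers $\varphi$ at a polynomial rate. An $L_2$ penalty leads to a different function, which is not even in $H^{1/2}$, however large $t$ is. Moreover, when $\kappa<p$, a fixed $\varphi\ne0$ almost surely lies outside the $L_2$ closure of the range of $K^*$, so it satisfies no source condition in $L_2$.

We can also measure how much of an oscillation the best approximation retains.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds with $\kappa<p$, and let $s=0$. Fix a smooth nonzero $v\ge0$ supported in the interior of $D_Z$, and let $\varphi^m(z)=v(z)\cos(2\pi mz_1)$. Then almost surely, as $m\to\infty$ along powers of two,*

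$$\|\varphi^m_1\|^2/\|\varphi^m\|^2=m^{-(p-\kappa)+o(1)}.$$

### 3.2 Estimation without the Order Condition

Identification of a class protects against every function in it, including those tailored to the design. Much less is needed if $\varphi$ is fixed before the design is drawn.

**Theorem 3.3.** *Suppose that Assumption 2.1 holds. There is a sequence of estimators $\tilde\varphi$, depending only on the sample, $(\sigma_k)$, and $D$, such that for every fixed $\varphi\in L_2(D_Z)$ and almost every design,*

$$\|\tilde\varphi-\varphi\|=o_P(1).$$

There is no conflict with Theorem 2.1, because the exceptional set of designs depends on $\varphi$. The same distinction separates nonuniform from uniform recovery in compressed sensing (Foucart and Rauhut, 2013). The estimator correlates $Y$ with instruments built from the high-frequency part of the log-density; see Section A.2.

## 4 Linear Functionals

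A linear functional is identified in $H^s$ if it vanishes on $\mathcal N(K)\cap H^s$. Otherwise it takes every real value on the identified set. Under (1), all functionals are identified. When (1) fails, the opposite extreme occurs.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, $s\ge0$, and $\kappa+2s<p$.*

1. *Each fixed nonzero continuous linear functional on $H^s$ is almost surely not identified in $H^s$.*
2. *For each fixed nonconstant $\mu\in C^\infty(D_Z)$, the functional $\varphi\mapsto\mathbb E[\mu(Z)\varphi(Z)]$ is almost surely not identified in $H^s$.*

Constants must be excluded in part 2, since $\mathbb E\varphi(Z)=\mathbb EY$. Taking $\mu(z)=z_1$ shows that the best linear approximation studied by Escanciano and Li (2021) is not identified either. Identification of a given nonzero functional in $L_2$ is logically weaker than completeness, but under Assumption 2.1 the two events differ by a null set.

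## 5 Conclusion

For the log-Gaussian designs of Assumption 2.1, the inequality $\kappa+2s\ge p$ decides whether $H^s$ is identified, whether a given functional is identified, and whether spectral regularization in $H^s$ recovers a given structural function. Completeness is the case $s=0$.

These are statements about almost every design. They do not certify identification for a particular density, and other laws, such as infinitely smooth fields, may have other thresholds. We have not settled the equality cases in parts 2 and 3 of Theorem 2.2. We do not claim an optimal exponent in Theorem 3.1, and Theorem 3.3 comes with no rate or practical tuning rule.

# APPENDIX

## A.1 Preliminaries

Throughout, $m$ and $M$ range over powers of two, and $\varepsilon>0$ is arbitrarily small. Constants in almost sure bounds may depend on $G$. By Markov's inequality and the Borel–Cantelli lemma,

$$\mathbf E|X_m|\lesssim m^c\quad\Longrightarrow\quad |X_m|\lesssim m^{c+\varepsilon}\ \text{ almost surely}. \tag{A.1}$$

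Functions on $D_Z$ are extended by zero to the torus $\mathbf T^p$, and linear maps are extended to complex functions. Hats on indexed coefficients denote Fourier coefficients. Put

$$(\tilde K\phi)(w)=\int_{D_Z}e^{G(z,w)}\phi(z)\,dz,\qquad w\in\mathbf T^q .$$

On $D_W$, this is a positive multiple of $K\phi$.

Write $[j]=[(j,0)]$ and $[l]=[(0,l)]$. The number of $l$ with $[l]\le m$ is of order $m^\kappa$. Let $\|u\|_{[\gamma]}^2=\sum_k[k]^{2\gamma}|\hat u_k|^2$. Since $[k+k']\lesssim[k][k']$, multiplication by a smooth function is bounded in each of these norms. Let $\mathcal H^\gamma$ be the corresponding space of functions of $w$. It is the Sobolev space of order $\gamma/\theta$ on $\mathbf T^q$. For $\gamma>\kappa/2$, it is therefore an algebra that contains the reciprocals of its positive elements.

The part $G_B$ of $G$ with frequencies in a symmetric set $B\subset\{m\le[k]<2m\}$ is a trigonometric polynomial with variance $O(m^{-2t_Z})$. Hence

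$$\mathbf E\|G_B\|_\infty\lesssim m^{-t_Z+\varepsilon}. \tag{A.2}$$

This gives the Hölder regularity of $G$. By Fernique's theorem, $\exp\|G\|_\infty$ has all moments.

We use three Gaussian inequalities. A prime denotes an independent copy.

**(G1)** (Pisier, 1986.) Let $\xi$ be a centered Gaussian element and $\Psi$ a continuously differentiable map between separable Banach spaces, with $\Psi(\xi)$ integrable. Then $\mathbf E\|\Psi(\xi)-\mathbf E\Psi(\xi)\|\le\frac\pi2\mathbf E\|D\Psi(\xi)\xi'\|$.

**(G2)** Let $X$ be a centered Gaussian linear map from an $N$-dimensional Hilbert space to a finite-dimensional normed space. Suppose that $\mathbf E\|Xg\|\le\alpha$ and $\mathbf E|y(Xg)|^2\le\beta^2$ for all unit vectors $g$ and unit functionals $y$. Then $(\mathbf E\|X\|^2)^{1/2}\lesssim\alpha+\beta\sqrt N$. This is Gaussian concentration applied on a $1/2$-net of size at most $5^{2N}$. If the target is a Hilbert space of dimension $N'$, we may take $\alpha=\beta\sqrt{N'}$.

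**(G3)** (Nelson, 1973.) Let $P_\vartheta\Phi(\xi)=\mathbf E[\Phi(\vartheta\xi+\sqrt{1-\vartheta^2}\xi')|\xi]$ for $0<\vartheta\le1$. Then $P_\vartheta$ is a contraction from $L_2$ to $L_\varrho$ of the Gaussian measure, where $\varrho=1+\vartheta^{-2}$.

**Lemma A.1.** *Let $\chi$ be a fixed smooth function on $\mathbf T^{p+q}$.*

*(i) For fixed $u\in L_2$, $\ \mathbf E|\int\chi e^Gu|^2\lesssim\|u\|^2_{[-\tau]}$.*

*(ii) For fixed $\phi\in L_2(D_Z)$ and $0\le\gamma<\tau-\kappa/2$, $\ \mathbf E\|\tilde K\phi\|_{[\gamma]}^2\lesssim\sum_j[j]^{2\gamma+\kappa-2\tau}|\hat\phi_j|^2$.*

*(iii) If $G^R$ is the part of $G$ with $[k]\le R$, where $R\ge1$, then $\mathbf E\|\chi e^{G^R}\|_{[N]}^2\lesssim R^{2N}$ for each $N\ge0$.*

*Proof.* We may take $\chi=1$. Let $\Gamma=\sum_k\sigma_k^2e_k$. Then $\mathbf Ee^{G(x)+G(x')}=e^{\Gamma(0)+\Gamma(x-x')}$. As a function of $x-x'$, this has Fourier coefficients

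$$S_k=e^{\Gamma(0)}\sum_{\nu\ge0}\frac1{\nu!}\sum_{k_1+\dots+k_\nu=k}\sigma_{k_1}^2\cdots\sigma_{k_\nu}^2 .$$

Thus $\mathbf E|\int e^Gu|^2=\sum_kS_k|\hat u_k|^2$. For $\nu\geq1$, the indices in the inner sum satisfy $[k]\le\nu^c\max_i[k_i]$, with $c=\max(1,1/\theta)$. The inner sum is therefore at most a constant times $\nu^{1+2c\tau}\Gamma(0)^{\nu-1}[k]^{-2\tau}$. Hence $S_k\lesssim[k]^{-2\tau}$, which proves (i).

For (ii), apply (i) to $u=\phi(z)e_{-l}(w)$ and use $\sum_l[l]^{2\gamma}[(j,l)]^{-2\tau}\lesssim[j]^{2\gamma+\kappa-2\tau}$.

For (iii), the $\nu$-th inner sum for $G^R$ is supported on $[k]\le(1\vee\nu)^cR$ and has total mass at most $\Gamma(0)^\nu$. ∎

## A.2 Instruments Built from the Design

Fix a smooth nonzero $\chi\ge0$ supported in the interior of $D_W$. Let $a(z)=\int\chi(w)e^{G(z,w)}dw$, which is positive. Let $L_m$ be the set of $l\in\mathbf Z^q$ with all coordinates in $[m^\theta,2m^\theta]$, so that $|L_m|\asymp m^\kappa$. For $|j|\le m$, define

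$$h_{m,j}(w)=\frac{\chi(w)}{|L_m|}\sum_{l\in L_m}\frac{\bar\xi_{jl}}{\sigma_{jl}}e_{-l}(w),\qquad \Delta_{m,j}(\phi)=\int h_{m,j}\tilde K\phi-\int a\phi e_j .$$

Note that $\mathbf E\|h_{m,j}\|_\infty^2\lesssim m^{2\tau}$, and that

$$\phi\in\mathcal N(K)\quad\Longrightarrow\quad\Delta_{m,j}(\phi)=-\int a\phi e_j\ \text{ for all } m\ge|j|. \tag{A.3}$$

**Lemma A.2.** *Let $\omega_m(j')=(1+|j'|/m)^{-2\tau}$ and $\Omega_m(\phi)=\sum_{j'}\omega_m(j')|\hat\phi_{j'}|^2$. For each $\varrho\ge2$, uniformly over $|j|\le m$ and fixed $\phi\in L_2(D_Z)$,*

$$\big(\mathbf E|\Delta_{m,j}(\phi)|^\varrho\big)^{2/\varrho}\lesssim m^{-\kappa}\Omega_m(\phi).$$

*Proof.* The variables $\xi_{jl}$, $l\in L_m$, are independent. Let $\partial_l$ and $\bar\partial_l$ be the derivatives with respect to $\xi_{jl}$ and $\bar\xi_{jl}$. Then $\partial_lG=\sigma_{jl}e_{(j,l)}$ and $\bar\partial_lG=\sigma_{jl}e_{-(j,l)}$. Put

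$$A_l(\phi)=\int\chi e_{-l}\tilde K\phi,\qquad X_l=\frac{A_l(\phi)}{|L_m|\sigma_{jl}} .$$

Since $\sum_l\partial_lX_l=\int a\phi e_j$, we have

$$\Delta_{m,j}(\phi)=\sum_{l\in L_m}(\bar\xi_{jl}-\partial_l)X_l .$$

Under the Gaussian measure, $\bar\xi_{jl}-\partial_l$ is the adjoint of $\bar\partial_l$. The commutator of $\bar\partial_{l'}$ with it is $\mathbf 1\{l=l'\}$. Therefore

$$\mathbf E|\Delta_{m,j}(\phi)|^2=\sum_l\mathbf E|X_l|^2+\sum_{l,l'}\mathbf E\big[\bar\partial_{l'}X_l\,\overline{\bar\partial_lX_{l'}}\big]\le\sum_l\mathbf E|X_l|^2+\sum_{l,l'}\mathbf E|\bar\partial_{l'}X_l|^2 .$$

By Lemma A.1(i), $\mathbf E|A_l(\phi)|^2\lesssim m^{-2\tau}\Omega_m(\phi)$ whenever $[l]\ge m$. Since $\sigma_{jl}\asymp m^{-\tau}$, the first sum is $O(m^{-\kappa}\Omega_m(\phi))$. Next,

$$\bar\partial_{l'}X_l=\frac{\sigma_{jl'}}{|L_m|\sigma_{jl}}A_{l+l'}(\phi e_{-j}).$$

Here $[l+l']\ge m$ and $\Omega_m(\phi e_{-j})\lesssim\Omega_m(\phi)$. The second sum is thus $O(m^{-2\tau}\Omega_m(\phi))$. As $2\tau>\kappa$, the case $\varrho=2$ follows.

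Let $\Delta^\vartheta$ denote the same functional with $\sigma_k/\vartheta$ in place of $\sigma_k$. With $c_\vartheta=\exp\{(\vartheta^{-2}-1)\Gamma(0)/2\}$, direct integration gives

$$P_\vartheta\big[e^{G/\vartheta}(\vartheta\bar\xi_k/\sigma_k-e_k)\big]=\vartheta^2c_\vartheta\,e^G(\bar\xi_k/\sigma_k-e_k).$$

Hence $P_\vartheta\Delta^\vartheta_{m,j}(\phi)=\vartheta^2c_\vartheta\Delta_{m,j}(\phi)$. Now apply (G3) and the case $\varrho=2$ for $\Delta^\vartheta$. ∎

## A.3 Construction of Null Functions

In this section $\kappa<p$. Fix a ball $O\subset D_Z$ and a smooth nonzero $\chi_O\ge0$ supported in $O$. Put

$$F=\chi_O(z)e^G,\qquad Tu=\int F(z,\cdot)u(z)\,dz,\qquad b=T1>0 .$$

By Lemma A.1(ii), $b\in\mathcal H^\gamma$ almost surely for all $\gamma<\tau-\kappa/2$. We use the following spaces, with their $L_2$ norms:

$$U_m=\operatorname{span}\{e_j(z):m/2\le|j|\le4m\},\qquad V_m=\operatorname{span}\{e_l(w):m/2<[l]\le m\}.$$

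**Lemma A.3.** *For $0\le\gamma<\tau-\kappa/2$, we have $\mathbf E\|T\|_{U_m\to\mathcal H^\gamma}\lesssim m^{\gamma-\tau+p/2+\varepsilon}$.*

*Proof.* For $M>m$, let $T_M$ be the restriction of $T$ to $U_m$, followed by the projection on $V_M$. For $M=m$, project instead on the frequencies $[l]\le m$. In both cases $T_M$ depends linearly on $F$, and only through coefficients with $[k]\ge M/2$.

Let $R=M^{1-\varepsilon}$. The mean of $F$ given $G^R$ is a bounded constant times $\chi_Oe^{G^R}$. By Lemma A.1(iii), the conditional mean of $T_M$ has expected Hilbert–Schmidt norm $O((R/M)^N)$ for every $N$. This is $O(M^{-\tau})$ for large $N$.

Apply (G1) to $G-G^R$, given $G^R$. The derivative is the same block for the kernel $F\cdot(G-G^R)'$, which is Gaussian given $G$. For unit $u(z)$ and $y(w)$, the conditional variance of $\int F\,(G-G^R)'uy$ is at most $\max_{[k]>R}\sigma_k^2\,\|F\|_\infty^2$. By (G2),

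$$\mathbf E\|T_M\|\lesssim M^{-\tau(1-\varepsilon)}(m^{p/2}+M^{\kappa/2}).$$

Multiply by $M^\gamma$, sum over $M\ge m$, and use $\kappa<p$. ∎

We now build an approximate right inverse of $T$. Let $J_m=\{m,\dots,2m-1\}^p$ and $B_m=J_m\times\{l:m/2<[l]\le m\}$. Note that $B_m$ and $-B_m$ are disjoint. Define $R_m:V_m\to U_m$ by

$$R_mg=m^{-p}\sum_{(j,l)\in B_m}\hat g_l\,\frac{\bar\xi_{jl}}{\sigma_{jl}}\,e_{-j}.$$

**Lemma A.4.** *Let $\varrho=2p/\kappa$, so that $\varrho>2$.*

*(i) $\mathbf E\|R_m\|^2_{V_m\to L_\varrho}\lesssim m^{2\tau-p}$.*

*(ii) For $\kappa/2<\gamma<\tau-\kappa/2$, there is $\eta>0$ such that almost surely $\|TR_mg-bg\|_{[\gamma]}\lesssim m^{\gamma-\eta}\|g\|$ for all $m$ and all $g\in V_m$.*

*Proof.* (i) For a fixed unit $g$, the $m^p$ coefficients of $R_mg$ are independent Gaussians with variances $O(m^{2\tau-2p})$. Hence $\mathbf E\|R_mg\|_{L_\varrho}\lesssim m^{\tau-p/2}$. A trigonometric polynomial $u$ with $m^p$ terms satisfies

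$$\|u\|_{L_\varrho}\le m^{p(1/2-1/\varrho)}\|u\|=m^{(p-\kappa)/2}\|u\|.$$

So (G2) applies with $\beta^2\lesssim m^{2\tau-p-\kappa}$ and $N\lesssim m^\kappa$.

(ii) Let $\mathbf E_m$ integrate over $(\xi_k)_{k\in B_m}$ only. Gaussian integration by parts gives $\mathbf E_m[\bar\xi_kF]=\sigma_ke_k\mathbf E_mF$ for $k\in B_m$. Hence

$$\mathbf E_m[TR_mg]=(\mathbf E_mb)\,g .$$

By (G1) and (A.2), $\mathbf E\|b-\mathbf E_mb\|_\infty\lesssim m^{-t_Z+\varepsilon}$.

For a small $\zeta>0$, let $Q$ be the projection on the frequencies $[l]\le m^{1+\zeta}$. Apply (G1) to $QTR_m$ as a function of $(\xi_k)_{k\in B_m}$. The derivative is $QT'R_m+QTR_m'$, where $T'$ has kernel $F\,G'_{B_m\cup-B_m}$ and $R_m'$ is built from $\xi'$. Given $G$, both terms are Gaussian. For unit $g$ and $y$, the conditional variances of $\int y\,T'R_mg$ and $\int y\,TR_m'g$ are bounded, up to constants, by

$$m^{-2\tau}\|F\|_\infty^2\|R_m\|^2_{V_m\to L_2}\qquad\text{and}\qquad m^{2\tau-2p}\|T\|^2_{U_m\to L_2}.$$

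By (i) and Lemma A.3, the square roots of both bounds have mean $O(m^{-p/2+\varepsilon})$. Thus (G2) yields

$$\mathbf E\|Q(TR_m-b)\|_{V_m\to L_2}\lesssim m^{(\kappa(1+\zeta)-p)/2+\varepsilon}+m^{-t_Z+\varepsilon}.$$

Passing to the norm of $\mathcal H^\gamma$ costs a factor $m^{\gamma(1+\zeta)}$. For small $\zeta$ and $\varepsilon$, (A.1) gives the required bound for $Q(TR_m-b)$.

For the remaining frequencies, choose $\gamma'\in(\gamma,\tau-\kappa/2)$. By (i), Lemma A.3, (A.1), and the algebra property, almost surely $\|TR_m-b\|_{V_m\to\mathcal H^{\gamma'}}\lesssim m^{\gamma'+\varepsilon}$. Therefore

$$\|(I-Q)(TR_m-b)\|_{V_m\to\mathcal H^\gamma}\lesssim m^{-(1+\zeta)(\gamma'-\gamma)}m^{\gamma'+\varepsilon}=m^{\gamma-\zeta(\gamma'-\gamma)+\varepsilon}.$$

Taking $\varepsilon<\zeta(\gamma'-\gamma)$ completes the proof. ∎

**Proposition A.1.** *Let $s>0$ and $\tau-p/2+s<\gamma<\tau-\kappa/2$. Almost surely there is a finite-dimensional space $\mathcal P\subset\mathcal H^\gamma$ such that every $y\in\mathcal H^\gamma$ can be written as*

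$$y=\tilde Ku+y_0,\qquad\|u\|_{C^s}+\|y_0\|_{[\gamma]}\lesssim\|y\|_{[\gamma]},$$

*with $u$ supported in $O$ and $y_0\in\mathcal P$.*

*Proof.* Let $\|y\|_{[\gamma]}=1$. Since $\gamma>\tau-p/2>\kappa/2$, we have $\|y/b\|_{[\gamma]}\lesssim1$. For an $m_0$ to be chosen, write $y/b=g_0+\sum_{m>m_0}g_m$, where $g_0$ has frequencies $[l]\le m_0$ and $g_m\in V_m$. Then $\|g_m\|\lesssim m^{-\gamma}$. Put $u_m=R_mg_m$. By Lemma A.4(i) and (A.1),

$$\|u_m\|_{L_\varrho}\le\Lambda_m:=Cm^{\tau-p/2-\gamma+\varepsilon}.$$

Choose $\delta>0$ with $s+2\delta<\gamma-\tau+p/2$. Let $u_m^\flat=u_m\mathbf 1\{|u_m|\le m^\delta\Lambda_m\}$. Then

$$\|u_m-u_m^\flat\|\le m^{-\delta(\varrho/2-1)}\Lambda_m .$$

Fix a smooth function on $\mathbf R^p$ that equals one on $\{1\le|x|\le2\}$ and is supported in $\{1/2\le|x|\le4\}$. Multiply the $j$-th Fourier coefficient of $u_m^\flat$ by its value at $j/m$, and call the result $\tilde u_m\in U_m$. This multiplier leaves $u_m$ unchanged and is bounded on $L_2$ and $L_\infty$, uniformly in $m$. By Bernstein's inequality,

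$$\|\tilde u_m\|_{C^s}\lesssim m^{s+\delta}\Lambda_m\lesssim m^{-\delta+\varepsilon}.$$

By Lemmas A.3 and A.4(ii),

$$\|T\tilde u_m-bg_m\|_{[\gamma]}\le\|T(\tilde u_m-u_m)\|_{[\gamma]}+\|TR_mg_m-bg_m\|_{[\gamma]}\lesssim m^{2\varepsilon-\delta(\varrho/2-1)}+m^{-\eta}.$$

For small $\varepsilon$, both bounds are summable over $m$, with constants that do not depend on $y$. Choose $m_0$ so that the second sums to at most $1/2$ over $m>m_0$. Then

$$y=T\Big(\sum_{m>m_0}\tilde u_m\Big)+bg_0+y^{(1)},\qquad\|y^{(1)}\|_{[\gamma]}\le1/2 .$$

Repeat with $y^{(1)}$ in place of $y$, and sum the resulting geometric series. Since $Tu=\tilde K(\chi_Ou)$, the claim holds with $\mathcal P=b\cdot\operatorname{span}\{e_l:[l]\le m_0\}$. For real $y$, take real parts. ∎

**Corollary A.1.** *Almost surely, for every ball $O\subset D_Z$ and every $s\in(0,(p-\kappa)/2)$, there is a subspace $\mathcal V_O\subset C^\infty(\mathbf T^p)$ of finite codimension with the following property. Each $v\in\mathcal V_O$ agrees on $D_Z\setminus O$ with an element of $\mathcal N(K)\cap C^s$.*

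*Proof.* It suffices to treat countably many $O$ and $s$. The bound on $s$ allows us to choose $\gamma$ as in Proposition A.1. By Lemma A.1(ii), $\sum_j[j]^{-2p}\|\tilde Ke_j\|_{[\gamma]}^2<\infty$ almost surely. Hence $\tilde Kv\in\mathcal H^\gamma$ for all smooth $v$.

Let $\mathcal V_O$ consist of the smooth $v$ such that $\tilde Kv=\tilde Ku$ for some $u\in C^s$ supported in $O$. Its codimension is at most $\dim\mathcal P$, and $v-u$ is the required null function. ∎

## A.4 Proofs of Main Results

*Proof of Theorem 2.2.* **Part 1.** Let $(\phi_i)$ be an orthonormal basis of $\mathcal E$. The sum $\sum_i\sum_{|j'|\le M}|\hat\phi_{i,j'}|^2$ is the squared Hilbert–Schmidt norm of the embedding followed by a projection of rank $(2M+1)^p$. It is therefore at most $\sum_{i\le(2M+1)^p}\lambda_i^2$. By Lemma A.2,

$$\mathbf E\|\Delta_{m,j}\|_{\mathcal E^*}^2=\sum_i\mathbf E|\Delta_{m,j}(\phi_i)|^2\lesssim m^{-\kappa}\sum_{M\ge m}\Big(\frac Mm\Big)^{-2\tau}\sum_{i\le(2M+1)^p}\lambda_i^2 . \tag{A.4}$$

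Under the hypothesis, this is bounded in $m$, because $2\tau>\kappa$. By Fatou's lemma, almost surely, for each $j$ the norms $\|\Delta_{m,j}\|_{\mathcal E^*}$ are bounded along a subsequence. By Lemma A.2 and (A.1), almost surely $\Delta_{m,j}(\phi_i)\to0$ for all $i$ and $j$. Along the subsequence, therefore, $\Delta_{m,j}(\phi)\to0$ for every $\phi\in\mathcal E$.

If $\phi\in\mathcal E\cap\mathcal N(K)$, then (A.3) shows that all Fourier coefficients of $a\phi$ vanish. Since $a>0$, we get $\phi=0$.

**Parts 2 and 3, identification.** Divide $D_Z$ into $M^p$ equal cells. Let $\mathcal B^s$ be the linear space of $\phi\in L_2$ whose $L_1$ distance from the cellwise affine functions is $O(M^{-s})$.

Bounded monotone functions belong to $\mathcal B^1$. Indeed, their oscillations over the cells telescope along the $O(M^{p-1})$ diagonals of the grid.

Lipschitz convex functions belong to $\mathcal B^2$. For smooth convex $\phi$, Poincaré's inequality bounds the distance by a constant times $M^{-2}\int\operatorname{tr}\nabla^2\phi$. The divergence theorem bounds this integral in terms of the Lipschitz constant. The general case follows by convex extension and mollification.

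It thus suffices to show that $\mathcal B^s$ is identified when $s>0$ and $\kappa+2s>p$. On each cell, take a rescaled copy of one basis of the affine functions, normalized in $L_1$. This gives a family $\Psi_M$ of $O(M^p)$ functions. The absolute coefficients of a cellwise affine function in this family sum to at most a constant times its $L_1$ norm.

Each $\psi\in\Psi_M$ has $\|\psi\|^2\lesssim M^p$ and $|\hat\psi_{j'}|\le1$. Since $\sum\omega_m\lesssim m^p$, we obtain $\Omega_m(\psi)\lesssim(M\wedge m)^p$. Put $\Xi_{m,j}=\sum_MM^{-s}\max_{\psi\in\Psi_M}|\Delta_{m,j}(\psi)|$. By Lemma A.2,

$$\mathbf E\,\Xi_{m,j}\lesssim m^{-\kappa/2}\sum_MM^{-s+p/\varrho}(M\wedge m)^{p/2}.$$

For large $\varrho$, this is at most a constant times a negative power of $m$. Hence $\Xi_{m,j}\to0$ almost surely.

The functional $\Delta_{m,j}$ is continuous on $L_1$. Telescoping the approximations of any $\phi\in\mathcal B^s$ gives $|\Delta_{m,j}(\phi)|\le C_\phi\Xi_{m,j}\to0$. We conclude by (A.3).

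**Parts 2 and 3, nonidentification.** If $\kappa+2<p$, Corollary A.1 gives a nonzero null function $\psi\in C^1$. Then $\sum_iz_i+\epsilon\psi$ is monotone for all small $\epsilon$. If $\kappa+4<p$, we may take $\psi\in C^2$, and $\sum_iz_i^2+\epsilon\psi$ is convex for all small $\epsilon$. ∎

*Proof of Theorem 2.1.* The embedding of $H^s$ in $L_2$ has $\lambda_i\lesssim i^{-s/p}$. For $s=\max\{0,(p-\kappa)/2\}$, this gives $\sum_{i\le N}\lambda_i^2\lesssim N^{\kappa/p}$. By Theorem 2.2, this space is identified, and so is every Sobolev space of higher order.

Now let $0<s<(p-\kappa)/2$. Given a ball, choose a smaller ball $O$ inside it. The smooth functions supported in the larger ball and outside $\bar O$ form an infinite-dimensional space. Its intersection with $\mathcal V_O$ is still infinite-dimensional, so Corollary A.1 gives part 2. Necessity in part 1 follows because $C^{s'}\subset H^s$ for $s'>s$. ∎

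*Proof of Theorem 4.1.* Write $\mathcal N_G=\mathcal N(K)\cap H^s$. Take the spaces $\mathcal V_O$ from Corollary A.1 with a Hölder exponent larger than $s$.

Let $\mathcal A$ be the event that the functional is identified. It is measurable, since it is the event that $\alpha(\alpha I+K^*K)^{-1}$ applied to the Riesz representer tends to zero as $\alpha\to0$. Suppose that $\mathcal A$ has positive probability.

Let $u$ be an element of the real trigonometric basis. Its coefficient in $G$ is a nondegenerate normal variable, independent of the others. By Fubini's theorem, for almost every $G\in\mathcal A$ and every such $u$,

$$\{\lambda\in\mathbf R:G+\lambda u\in\mathcal A\}\ \text{ has positive Lebesgue measure}. \tag{A.5}$$

Fix such a $G$ for which Corollary A.1 also holds.

**Part 1.** Call the functional $\ell$, and take $u=u(z)$. Then $\mathcal N_{G+\lambda u}=e^{-\lambda u}\mathcal N_G$. For $\psi\in\mathcal N_G$, the entire function $\lambda\mapsto\ell(e^{-\lambda u}\psi)$ vanishes on the set (A.5), and hence everywhere. Differentiating at zero gives $\ell(u\psi)=0$. By density, this holds for all smooth $u$. Therefore $\ell(uv)=0$ whenever $v\in\mathcal V_O$ and $u$ vanishes on $O$.

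Regard $\ell$ as a nonzero distribution in $H^{-s}(\mathbf T^p)$. It vanishes near each point outside $\bar O$ at which some $v\in\mathcal V_O$ is nonzero. The elements of $\mathcal V_O$ have only finitely many common zeros, because point evaluations are linearly independent. Using two balls with disjoint closures, we find that $\ell$ has finite support. But no nonzero distribution with finite support lies in $H^{-s}$ when $s\le p/2$. This is a contradiction.

**Part 2.** Take $u=u(w)$, so that $\mathcal N_{G+\lambda u}=\mathcal N_G$. For $\psi\in\mathcal N_G$, the entire function $\lambda\mapsto\int_D\mu\psi e^{G+\lambda u}$ vanishes on the set (A.5). Differentiating at zero gives $\int_{D_W}uK(\mu\psi)=0$ for all $u$. Thus $\mu\psi\in\mathcal N_G$.

By iteration and polynomial approximation, $K(g(\mu)\psi)=0$ for every continuous $g$. In particular, $\int g(\mu)f_Z\psi=0$.

Choose $O$ so small that $\mu(\bar O)$ misses an open interval contained in $\mu(D_Z)$. As $g$ ranges over continuous functions supported in that interval, the functions $g(\mu)f_Z$ span an infinite-dimensional space. They vanish on $O$, and so they annihilate $\mathcal V_O$. This contradicts the finite codimension of $\mathcal V_O$. ∎

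*Proof of Theorem 3.1.* Put $B_n=I-g_{\alpha_n}(\hat K^*\hat K)\hat K^*\hat K$. Then

$$\hat\varphi-\varphi_1=g_{\alpha_n}(\hat K^*\hat K)\hat K^*(\hat r-\hat K\varphi_1)-B_n\varphi_1 . \tag{A.6}$$

The first term is $o_P(1)$ in $H^s$. The operators $B_n$ are uniformly bounded, and $\|B_nK^*\|\lesssim\alpha_n^{1/2}+\|\hat K-K\|$. Since $\varphi_1$ is in the closure of the range of $K^*$, the second term is also $o_P(1)$.

If $\kappa+2s\ge p$, then $\varphi_1=\varphi$ by Theorem 2.1. Otherwise, apply Theorem 4.1 to the functional $\langle\varphi,\cdot\rangle_{H^s}$. It shows that $\varphi$ is not orthogonal to the null space, so $\varphi-\varphi_1$ is a nonzero null function. By Theorem 2.1, this function is not in $H^{(p-\kappa)/2}$. This proves part 2.

It remains to prove the rate. If $s>0$ and $\kappa+2s>p$, then (A.4) gives $\mathbf E\|\Delta_{m,j}\|^2_{(H^s)^*}\lesssim m^{-\delta}$ for some $\delta\in(0,1]$. Let $J=m^{\delta/(2p)}$. By (A.1), almost surely, for all $m$ and all $\phi\in H^s$,

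$$\sum_{|j|\le J}\Big|\int a\phi e_j\Big|^2\lesssim m^{2\tau+1}\|K\phi\|^2+m^{-\delta/4}\|\phi\|_{H^s}^2 .$$

For $0<s'<\min(s,t_Z,1/2)$, multiplication by $a$ and extension by zero are bounded on $H^{s'}$. The terms with $|j|>J$ therefore sum to $O(J^{-2s'}\|\phi\|^2_{H^s})$. Hence, for some $c'>0$,

$$\|\phi\|\lesssim m^{\tau+1/2}\|K\phi\|+m^{-c'}\|\phi\|_{H^s}.$$

Applying $\hat K$ to (A.6) and using Assumption 3.1 gives $\|K(\hat\varphi-\varphi)\|=O_P(\alpha_n^{1/2})$. Now take $\phi=\hat\varphi-\varphi$ and $m\asymp\alpha_n^{-1/(4\tau+2)}$. ∎

*Proof of Theorem 3.2.* Note first that $\|\varphi^m\|^2\to\|v\|^2/2$.

For the upper bound, take $\gamma$ slightly above $\tau-p/2$, and apply Proposition A.1 with a small Hölder exponent. It gives $\tilde K\varphi^m=\tilde Ku+y_0$. The function $y_0$ lies in the intersection of $\mathcal P$ with the range of $\tilde K$. This space is finite-dimensional, so $y_0=\tilde Ku_0$ with $\|u_0\|\lesssim\|y_0\|_{[\gamma]}$. Since $\varphi_1^m$ is the minimum-norm solution,

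$$\|\varphi^m_1\|\le\|u+u_0\|\lesssim\|\tilde K\varphi^m\|_{[\gamma]}.$$

The Fourier coefficients of $v$ decay rapidly, so Lemma A.1(ii) gives $\mathbf E\|\tilde K\varphi^m\|_{[\gamma]}^2\lesssim m^{2\gamma+\kappa-2\tau}$. By (A.1), $\|\varphi_1^m\|^2\lesssim m^{\kappa-p+\varepsilon}$.

For the lower bound, let $j=(m,0,\dots,0)$ and $\ell_m(\phi)=\int h_{m,j}\tilde K\phi$. This functional vanishes on $\mathcal N(K)$. By Lemma A.2, (A.1), and the Riemann–Lebesgue lemma,

$$\ell_m(\varphi_1^m)=\ell_m(\varphi^m)\to\frac12\int av>0 .$$

By (A.4) with $\lambda_i=1$, the norm of $\ell_m$ on $L_2$ is almost surely $O(m^{(p-\kappa)/2+\varepsilon})$. Thus $\|\varphi_1^m\|^2\gtrsim m^{\kappa-p-2\varepsilon}$ for large $m$. ∎

*Proof of Theorem 3.3.* Let $c_G=\int_De^G$. On $D_Z$, the function $a^\circ=a/c_G=\int\chi(w)f(\cdot,w)\,dw$ is positive and is determined by $f$. Put $h^\circ_{m,j}=\mathbf E[h_{m,j}|f]$ and $I_m=\{j:|j|\le\log m\}$. For fixed $\varphi$,

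$$\int h^\circ_{m,j}r-\int a^\circ\varphi e_j=\mathbf E[\Delta_{m,j}(\varphi)/c_G\,|\,f].$$

By Lemma A.2 and the Cauchy–Schwarz inequality, the right side has expected absolute value $O(m^{-\kappa/2})$. Hence, almost surely,

$$\sum_{j\in I_m}\Big|\int h^\circ_{m,j}r-\int a^\circ\varphi e_j\Big|\to0,\qquad\sum_{j\in I_m}\|h^\circ_{m,j}\|_\infty\lesssim m^{3\tau/2}. \tag{A.7}$$

Let $h^n_{m,j}$ and $a^n$ be the posterior means of $h_{m,j}$ and $a^\circ$ given $(Z_i,W_i)_{i\le n}$, with Assumption 2.1 as the prior. The infinite sample determines $f$ and is independent of $G$ given $f$. By martingale convergence, $h^n_{m,j}\to h^\circ_{m,j}$ and $a^n\to a^\circ$ uniformly, with probability one under the joint law of the design and the sample.

We can therefore choose increasing integers $n_m\ge m^{4\tau}$ such that the event

$$\sup_{n\ge n_m}\sum_{j\in I_m}\|h^n_{m,j}-h^\circ_{m,j}\|_\infty>1/m$$

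has joint probability at most $1/m$. This choice does not involve $\varphi$. By the Borel–Cantelli lemma and Fubini's theorem, for almost every design, only finitely many of these events occur, with probability one.

For large $n$, let $m$ be the largest power of two with $n_m\le n$, and define

$$\tilde\varphi=\frac1{a^n}\operatorname{Re}\sum_{j\in I_m}\Big(\frac1n\sum_{i=1}^nY_ih^n_{m,j}(W_i)\Big)e_{-j}.$$

Replacing $h^n_{m,j}$ by $h^\circ_{m,j}$ changes the sum by $o_P(1)$ in $L_2$, because $n^{-1}\sum_i|Y_i|=O_P(1)$. Replacing the sample means by their expectations $\int h^\circ_{m,j}r$ then changes it by $O_P(n^{-1/2}m^{3\tau/2})=o_P(1)$. By (A.7), what remains differs by $o(1)$ from a partial Fourier sum of $a^\circ\varphi$, which converges to $a^\circ\varphi$ in $L_2$. Since $a^n\to a^\circ$ uniformly and $a^\circ$ is bounded away from zero, $\|\tilde\varphi-\varphi\|=o_P(1)$. ∎
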